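\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hn}[1]{|#1|_{\mathcal H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\title{\bf Additive Quantile Regression with Fewer Exceedances than Covariates: Minimax Rates under Unknown Designs and a Lognormal Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alarm thresholds for air pollution correspond to high conditional quantiles, above which a sample may contain fewer observations than there are covariates. We study when such a quantile can be estimated without sparsity and without knowing the covariate distribution or its support. We assume that all high quantiles are additive with controlled total roughness, and that the covariates are a Lipschitz image of a Gaussian vector without concurvity. The tail scale is known up to constant factors and belongs to a family that includes Gaussian, lognormal and Pareto tails. Let $n$ be the sample size, $J\in[n^\delta,n^{1-\delta}]$ the number of covariates and $m\in[1,J]$ the expected number of exceedances. We find the minimax rate, up to constants, for all $m\ge(\log n)^{13}$. The lognormal distribution is the boundary between two regimes. For lognormal and lighter tails, uniformly consistent estimation is possible if and only if $\log(J/m)=o(\sqrt{\log n})$. For the heavier tails of the family, $(\log n)^{13}$ exceedances suffice, and for Pareto tails the exact condition is $m/\log n\to\infty$. The upper bounds rest on a new entropy bound for linear functionals of a Lipschitz image of a Gaussian vector that are bounded with high probability. Our estimator uses exhaustive search, so the results concern statistical and not computational feasibility.
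\end{abstract}

\noindent{\bf Keywords}: Effect decomposition, extremal quantile regression, lognormal tails, metric entropy, minimax rate, quantile crossing

\section{Introduction}

Air quality is regulated through rare events. Authorities want to know which concentration will be exceeded with a small probability $\alpha$ under given weather and traffic conditions, and which covariates drive it. Quantile regression (Koenker and Bassett, 1978) addresses both questions, and additive predictors keep the answer interpretable (Horowitz and Lee, 2005; Fenske et al., 2011). Klein, Lee and Mateu (2026), henceforth KLM26, analyze nitrogen dioxide in Madrid in this way. Building on Bach and Klein (2024), they split every effect into a linear and a nonlinear part and establish consistency of both parts for a fixed quantile level and a fixed number of covariates.

The information at level $1-\alpha$ is governed by the expected number of exceedances, $m=n\alpha$. Four years of daily data leave about $15$ observations above the $0.99$ quantile, whereas the predictor of KLM26 has about $100$ coefficients. Any progress in this regime has to borrow from lower quantiles. At the same time, KLM26 find that effects change with the quantile level, so these effects should not be assumed equal. They name simultaneous estimation of several levels as a direction for further work.

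Existing theory offers two routes. The first is extreme value extrapolation; see Chernozhukov (2005) for fixed dimension and Engelke et al.\ (2026) for a review. In high dimensions, Tang et al.\ (2024) treat linear models with heavy tails. They assume sparse coefficients and a second-order tail condition, and fit the regression at a level with more than $\sqrt n$ exceedances. The second route uses the fact that quantile curves do not cross. On a cube, the noncrossing constraint of Bondell et al.\ (2010) is an $\ell_1$ constraint on differences of coefficients, as Szendrei et al.\ (2024) observed. Similarly, Raskutti et al.\ (2012) showed that a global bound makes a class of additive functions much smaller. Such constraints bind at the corners of the cube, where no data are observed and where there may be no covariates at all. Minimax theory for additive mean regression under unknown designs likewise assumes a joint density bounded away from zero (Ferrere et al., 2026). To our knowledge, the literature does not say how much can be borrowed from lower quantiles when the model is only known to hold where the covariates actually lie.

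We answer this question under the assumptions of Section~\ref{sec:model}, which allow all $J$ covariates to be active, dependent, and supported on an unknown set. For $(\log n)^{13}\le m\le J$ and $n^\delta\le J\le n^{1-\delta}$, the minimax squared error, measured in units of the tail scale and truncated at one, is of order
\[
\min\Big\{1,\frac{\Lambda^2}{\log n}\Big\},\qquad
\Lambda=\min\Big\{\log\frac{J\log n}{m},\ (\log n)^{1-\theta}\Big\}.
\]
Here $\theta\in[0,1]$ describes the weight of the tail. The critical value $\theta=1/2$ belongs to the lognormal distribution, a classical model for pollutant concentrations (Ott, 1990). Table~\ref{tab} lists the consequences. No limit law for the tail is assumed. We also give the rate when further covariate vectors are observed without responses, which shows that the obstacle for light tails is ignorance of the design.

\begin{table}[t]
\centering
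\begin{tabular}{lcl}
\toprule
Tail & $\theta$ & Uniformly consistent estimation is possible\\
\midrule
Gaussian, gamma, asymmetric Laplace & $0$ & iff $\log(J/m)=o(\sqrt{\log n})$\\
Lognormal & $1/2$ & iff $\log(J/m)=o(\sqrt{\log n})$\\
Between lognormal and Pareto & $(1/2,1)$ & if $m\ge(\log n)^{13}$\\
Pareto & $1$ & iff $m/\log n\to\infty$\\
\bottomrule
\end{tabular}
\caption{Required number $m$ of exceedances under Assumption~\ref{ass}, for $1\le m\le J$ and $n^\delta\le J\le n^{1-\delta}$.}\label{tab}
\end{table}

The main tool is Theorem~\ref{thm:geo}, which replaces the $\ell_1$ constraint. For independent signs, a linear combination splits into a few large terms and a remainder with Gaussian-like tails (Montgomery-Smith, 1990; Hitczenko, 1993). For dependent vectors, classical results describe typical projections (Diaconis and Freedman, 1984), whereas a minimax bound has to cover all of them. We obtain a statement about all directions by combining the matrix multiplicative weights argument (Tsuda et al., 2005; Aaronson et al., 2018) with the Gaussian integration by parts used in Stein's method (Chatterjee, 2009; Nourdin and Peccati, 2009).

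Section~\ref{sec:model} introduces the model and the research questions. Section~\ref{sec:main} states the results, Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material at the end of the paper.

\section{The model and research questions}\label{sec:model}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^J\times\R$, together with $N-n\ge0$ further independent copies of $X$. The usual setting is $N=n$. We write $\|\cdot\|$ and $\|\cdot\|_r$ for the norms of $L^2(\PP^X)$ and $L^r(\PP^X)$, and $S(y\mid x)=\PP(Y>y\mid X=x)$.

\subsection{Semi-parametric predictors and tail scales}

For an additive function $g(x)=g_0+\sum_{j=1}^Jg_j(x_j)$, define the total roughness by
\[
\hn g^2=\sum_{j=1}^J\int_0^1\big\{g_j'(u)^2+g_j''(u)^2\big\}\,du .
\]
A bound on $\hn g$ is not a sparsity condition, since it allows $J$ nonlinear effects of equal size $J^{-1/2}$. We index quantiles by the logarithm of the return period,
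\[
q_t(x)=Q_{Y\mid X}(1-e^{-t}\mid x).
\]
The target is $q_T$ with $T=\log(1/\alpha)$, and $m=n\alpha$. The growth of $q_t$ in $t$ is compared with the tail scale
\[
a(t)=t^\nu\exp(\xi t^\theta),\qquad U(s,t)=\int_s^ta(u)\,du,\qquad 1\le s\le t,
\]
where $\nu>-1$, $\xi>0$ and $\theta\in[0,1]$ are fixed and known. The pair $(\nu,\theta)$ equals $(-1/2,0)$ for Gaussian tails, $(0,0)$ for exponential tails, $(-1/2,1/2)$ for lognormal tails and $(0,1)$ for Pareto tails.

\subsection{Assumptions and loss functions}

Fix $L\ge2$, and let $\mathcal P$ be the class of laws of $(X,Y)$ that satisfy the following conditions. Here $\Var_0$ denotes variance under the uniform law on $[0,1]$.

\begin{assumption}[Regularity conditions]\label{ass}\
\begin{enumerate}[label=(A\arabic*)]
\item $X$ has the law of $F(G)$, where $G$ is a standard Gaussian vector of any finite dimension and $F$ is $L$-Lipschitz. Every additive $g$ with $\hn g<\infty$ satisfies $\sum_j\Var_0(g_j)\le L\Var g(X)$.
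\item There is a set $\mathcal X$ with $\PP(X\in\mathcal X)=1$ such that, for $x\in\mathcal X$ and $1\le s\le t$,
\[
L^{-1}U(s,t)\le q_t(x)-q_s(x)\le L\,U(s,t).
\]
\item For $t\ge1$, $q_t$ agrees on $\mathcal X$ with an additive function, also denoted by $q_t$. These functions satisfy $|\E q_1(X)|\le L$, $\hn{q_1}\le L$ and $\hn{q_t-q_s}\le L\,U(s,t)$.
\end{enumerate}
\end{assumption}

The second half of (A1) excludes concurvity. For a suitable $L$, (A1) holds for Gaussian copulas with well-conditioned correlation matrix and marginal densities bounded below (Guo and Zhang, 2022). It does not require a joint density or a product support. Neither $F$ nor $\mathcal X$ is known to the statistician. Condition (A2) is the tail version of the usual two-sided bound on the conditional density, which KLM26 impose at a single level. Conditions (A2) and (A3) cover additive location-scale models with bounded scale, and they also allow the effects to keep changing as $t$ grows.

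Throughout, $\ell=\log n$, $\delta\in(0,1/2)$ is fixed, and
\begin{equation}\label{growth}
n^\delta\le J\le n^{1-\delta},\qquad 1\le m\le J,\qquad n\le N\le\exp(\ell^3).
\end{equation}
The constants $c$ and $C$, those implicit in $\asymp$, and the meaning of ``large $n$'' depend only on $(L,\delta,\nu,\xi,\theta)$. We assess a predictor $\eta$ by
\[
\mathcal L(\eta)=\min\Big\{1,\frac{\|\eta-q_T\|^2}{a(T)^2}\Big\},\qquad
\mathcal L_{\rm cal}(\eta)=\int\min\Big\{1,\log^2\frac{S(\eta(x)\mid x)}{\alpha}\Big\}\,d\PP^X(x).
\]
The second loss tends to zero exactly when the conditional probability of exceeding $\eta(X)$, divided by $\alpha$, tends to one in probability. By \eqref{local} below, $\mathcal L_{\rm cal}\le C\mathcal L$. We ask for which $m$ these losses can tend to zero uniformly over $\mathcal P$, and how fast.

\section{Consistent threshold estimation for additive quantile regression}\label{sec:main}

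We first state the minimax rate and its consequences. We then give the geometric result behind the upper bound.

\subsection{Minimax rate and the lognormal boundary}

Put
\[
\Lambda=\min\{\log(J\ell/m),\ \ell^{1-\theta}\},\qquad r_n=\min\{1,\Lambda^2/\log N\}.
\]

\begin{theorem}[Minimax rate]\label{thm:main}
Suppose \eqref{growth} holds and $n$ is large.
\begin{enumerate}[label=(\alph*)]
\item Every estimator $\widehat\eta$ satisfies $\sup_{\mathcal P}\E\mathcal L_{\rm cal}(\widehat\eta)\ge c\,r_n$.
\item If $m\ge(\log N)^{13}$, there is an additive estimator $\widehat\eta$ with $\sup_{\mathcal P}\E\mathcal L(\widehat\eta)\le C\,r_n$.
\end{enumerate}
In particular, for $m\ge(\log N)^{13}$ the minimax risk is of order $r_n$ under both losses.
\end{theorem}

The proof is in Supplementary Material~\ref{pf:main}. The rate can be read as follows. Quantiles with somewhat more than $J$ exceedances can be estimated directly, and the target lies about $\Lambda$ tail scales above them. The remaining increment is positive and of order $\Lambda$ at all $N$ observed covariates. It consists of a part of low complexity, which a few exceedances reveal, and a remainder that behaves like a Gaussian variable. Such a remainder stays in range at $N$ points only if its standard deviation is at most of order $\Lambda/\sqrt{\log N}$.

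We call $q_T$ \emph{consistently estimable} if the minimax risk over $\mathcal P$ tends to zero. The next result holds for either loss.

\begin{corollary}[Lognormal boundary]\label{cor:dich}
Suppose \eqref{growth} holds with $N=n$.
\begin{enumerate}[label=(\alph*)]
\item If $\theta\le1/2$, then $q_T$ is consistently estimable if and only if $\log(J/m)=o(\sqrt{\log n})$.
\item If $\theta>1/2$ and $m\ge(\log n)^{13}$, then $q_T$ is consistently estimable. If also $m\le J^{1-\delta}$, the minimax risk is of order $(\log n)^{1-2\theta}$.
\item If $\theta=1$, then $q_T$ is consistently estimable if and only if $m/\log n\to\infty$.
\end{enumerate}
\end{corollary}

The proof is in Supplementary Material~\ref{pf:cor}. Covariates without responses change this picture. If $(\log N)^{13}\le m\le J^{1-\delta}$, Theorem~\ref{thm:main} shows that $q_T$ is consistently estimable if and only if $\log N/(\log n)^{2-2\theta}\to\infty$. For lognormal and lighter tails, polynomially many additional covariate vectors are therefore not enough. A known design, from which one can simulate, reduces the required $m$ from $J^{1-o(1)}$ to a power of $\log n$.

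\subsection{Consistent effect decomposition}

Let $f_j^*$ be the centered $j$th component of $q_T$. Following Bach and Klein (2024), let $f^*_{j,\rm lin}$ be its $L^2(\PP^{X_j})$-projection onto $\mathrm{span}\{1,x_j\}$, and let $f^*_{j,\rm nonlin}=f_j^*-f^*_{j,\rm lin}$. Define $\widehat f_{j,\rm lin}$ and $\widehat f_{j,\rm nonlin}$ from the estimator of Theorem~\ref{thm:main}(b) by empirical centering and empirical projection, as a Demmler--Reinsch basis does.

\begin{corollary}[Linear and nonlinear effects]\label{cor:eff}
Suppose Assumption~\ref{ass} and \eqref{growth} hold, $m\ge(\log N)^{13}$, $r_n\to0$, and each $X_j$ has a density bounded by $L$. Then
\[
\sum_{j=1}^J\Big(\|\widehat f_{j,\rm lin}-f^*_{j,\rm lin}\|^2+\|\widehat f_{j,\rm nonlin}-f^*_{j,\rm nonlin}\|^2\Big)=O_P\big(a(T)^2r_n\big).
\]
Let $c_n/\sqrt{r_n}\to\infty$, and select the fitted parts whose empirical norm exceeds $c_na(T)$. With probability tending to one, no zero part is selected and every part of true norm at least $2c_na(T)$ is selected.
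\end{corollary}

The proof is in Supplementary Material~\ref{pf:cor}.

\subsection{Entropy of effects that are bounded with high probability}

\begin{theorem}[Nearly bounded linear functionals]\label{thm:geo}
There is an absolute constant $A\ge2$ with the following property. Let $Z\in\R^d$ be a $1$-Lipschitz image of a standard Gaussian vector, and let $p\ge2$ be even. Let $h_i=b_i+\beta_i^\top Z$, $i=1,\dots,M$, satisfy $|\beta_i|\le1$ and $\PP(|h_i|>1)\le e^{-Ap}$. If $M\ge(2d)^{Ap^9}$, then there are $i\ne i'$ with
\[
\PP(|h_i-h_{i'}|>v)\le A\exp(-pv^2/A)\qquad\text{for all }v\in[0,2].
\]
\end{theorem}

The proof is in Supplementary Material~\ref{pf:geo}. For fixed $p$, polynomially many functionals in $d$ thus approximate all nearly bounded ones, up to errors with Gaussian tails of scale $p^{-1/2}$ on $[0,2]$. Without boundedness, exponentially many can be needed, as $Z=G$ shows. No coordinate system plays a role.

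\section{Data-driven construction of the estimator}\label{sec:est}

Let $V_D$ be the span of the functions $x\mapsto\int_0^{x_j}\cos(\pi ku)\,du$ with $1\le j\le J$ and $0\le k<D$. Split the indices of the $n$ pairs into three nearly equal sets $I_1,I_2,I_3$, and add the indices of the $N-n$ further covariate vectors to $I_2$. Fix an even $p\ge2$ and put
\[
s=\log\frac{n}{J\ell^{300}},\qquad U_*=U(s,T),\qquad D=\lceil\ell^{12}\rceil .
\]
Let $\rho(u)=u_+-\alpha u$ be the check function at the target level.

\medskip
\noindent\underline{Step 1 (anchor).} Let $\mathcal C_1$ be the finite grid of additive functions defined in Supplementary Material~\ref{pf:prop}. Choose $\eta_1\in\mathcal C_1$ to minimize
\begin{equation}\label{yat}
\mathcal Z(\eta)=\max_{\eta',\eta''\in\mathcal C_1}\Big|\sum_{i\in I_1}\one\{\eta'(X_i)>\eta''(X_i)\}\big(\one\{Y_i>\eta(X_i)\}-e^{-s}\big)\Big|.
\end{equation}

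\noindent\underline{Step 2 (admissible increments).} Let $\mathcal A$ be the set of $h\in\R+V_D$ with $\hn h\le LU_*$ and $U_*/(2L)\le h(X_i)\le2LU_*$ for all $i\in I_2$.

\medskip
\noindent\underline{Step 3 (thinning).} Call $h,h'\in\mathcal A$ close if, for all $v\in[0,2]$,
\[
|I_2|^{-1}\,\#\{i\in I_2:|h(X_i)-h'(X_i)|>2L^2U_*v\}\le(A+1)\exp(-pv^2/A).
\]
Let $\mathcal N$ be a maximal subset of $\mathcal A$ in which no two distinct elements are close.

\medskip
\noindent\underline{Step 4 (selection).} Let $[h]$ be $h$ clipped to $[U_*/(2L),2LU_*]$, and let $\mathcal C_2=\{\eta_1+[h]:h\in\mathcal N\}$. Choose $\widehat h\in\mathcal N$ such that $\eta=\eta_1+[\widehat h]$ minimizes $\max_{\eta'\in\mathcal C_2}\Delta(\eta,\eta')$, where
\begin{equation}\label{pair}
\Delta(\eta,\eta')=\sum_{i\in I_3}\Big(1+\frac{|\eta-\eta'|(X_i)}{a(T)}\Big)\big\{\rho(Y_i-\eta(X_i))-\rho(Y_i-\eta'(X_i))\big\}.
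\end{equation}
Return $\widehat\eta=\eta_1+\widehat h$. If $\mathcal N$ is empty or infinite, return $\eta_1$.

\medskip
Step 1 adapts the minimum distance rule of Yatracos (1985), and Step 4 has the min--max form of Baraud et al.\ (2017). Noncrossing enters in Step 2, and only at observed covariates. For measurability one can run Step 3 greedily through a fixed countable dense set of coefficients, which does not affect the proofs.

\begin{proposition}[Risk of the estimator]\label{prop}
There are $c_0\in(0,1)$ and $C_0$ such that the following holds under \eqref{growth} for large $n$. If $p\le c_0\log N$ and $m\ge C_0p^{11}\log n$, then $\sup_{\mathcal P}\E\mathcal L(\widehat\eta)\le C\Lambda^2/p$.
\end{proposition}

The proof is in Supplementary Material~\ref{pf:prop}.

\section{Discussion and conclusion}\label{sec:disc}

We have determined, within Assumption~\ref{ass} and the range of Theorem~\ref{thm:main}, how much a high additive quantile can borrow from lower ones when the design is unknown. Fewer exceedances than covariates can suffice for every tail in our family. The saving is exponential for tails heavier than the lognormal and subpolynomial otherwise. The designs in the proof of Theorem~\ref{thm:main}(a) are within total variation distance $N^{-3}$ of the uniform law on the cube. For lognormal concentrations, a guarantee that goes further by constraining the quantiles on the whole cube therefore relies on an assumption that the observed covariates cannot confirm.

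Several limitations remain. The estimator requires exhaustive search and knowledge of the constants of the model. The exponents of $\log n$ were not optimized, and the theory gives no numerical guarantee for a sample of the size studied by KLM26. We also assume independent observations, which daily measurements satisfy only approximately. For $1/2<\theta<1$ we have not located the exact threshold between $\log n$ and $(\log n)^{13}$. It would be useful to know whether a joint Bayesian model for several quantile levels attains $r_n$, and whether Theorem~\ref{thm:geo} extends to all subgaussian vectors.

\appendix
\section{Supplementary Material}

We use standard forms of the inequalities of Bernstein, Chernoff and Hoeffding, of Gaussian concentration, and of the uniform deviation bound for Vapnik--Chervonenkis classes; see Boucheron et al.\ (2013). Throughout, $n$ is large.

\subsection{Preliminaries}

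\paragraph{Additive functions}
Put $\Lip(g)=(\sum_j\|g_j'\|_\infty^2)^{1/2}$, which bounds the Lipschitz constant of $g$. If $c_{jk}$ are the coefficients of $g_j'$ in the orthonormal cosine basis, then $\hn g^2=\sum_{j,k}(1+\pi^2k^2)c_{jk}^2$. Let $g^D\in V_D$ keep the terms with $k<D$. By Cauchy--Schwarz,
\begin{equation}\label{trunc}
\Lip(g)\le\sqrt2\,\hn g,\qquad \Lip(g-g^D)\le CD^{-1/2}\hn g,\qquad \hn{g^D}\le\hn g .
\end{equation}
The Gagliardo--Nirenberg inequality gives $\|g_j'\|_\infty^2\le C\Var_0(g_j)^{1/4}\{\int(g_j'^2+g_j''^2)\}^{3/4}$. H\"older's inequality and (A1) then give
\begin{equation}\label{interp}
\Lip(g)\le C\|g\|^{1/4}\hn g^{3/4}.
\end{equation}
By (A1) and Gaussian concentration,
\begin{equation}\label{conc}
\PP(|g(X)-\E g(X)|>v)\le2\exp\{-cv^2/\Lip(g)^2\}.
\end{equation}
In particular, $\PP(|g(X)|\le b)\ge1/2$ implies $\|g\|_4\le b+C\Lip(g)$.

\paragraph{Tail scales}
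For all $t\ge1$,
\begin{equation}\label{global}
|(\log a)'(t)|\le Ct^{\theta-1},\qquad U(1,t)\le Ct^{1-\theta}a(t).
\end{equation}
The second bound follows from $\nu>-1$ if $\theta=0$, and from l'H\^opital's rule if $\theta>0$. For $\delta\ell/2\le u\le t\le\ell$ we have $u^\nu\asymp t^\nu$ and $t^\theta-u^\theta\asymp\theta(t-u)\ell^{\theta-1}$. On this range, therefore,
\begin{equation}\label{range}
a(u)\le Ca(t),\qquad U(u,t)\asymp a(t)\min\{t-u,\ell^{1-\theta}\}.
\end{equation}
By \eqref{growth}, $\delta\ell\le T\le\ell$ and $1\le\Lambda\le\ell$. If $u=\log\{n/(J\ell^K)\}$ with $1\le K\le300$, then \eqref{range} yields
\begin{equation}\label{gap}
U(u,T)\asymp\Lambda\,a(T).
\end{equation}

By (A2), $t\mapsto q_t(x)$ is continuous and strictly increasing on $[1,\infty)$ for $x\in\mathcal X$, so $S(q_t(x)\mid x)=e^{-t}$. Let $t\ge2$, $y=q_t(x)+va(t)$ and $\varrho=e^tS(y\mid x)$. Then
\begin{equation}\label{local}
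\min\{1,|\varrho-1|\}\asymp\min\{1,|\log\varrho|\}\asymp\min\{1,|v|\}.
\end{equation}
Indeed, if $y=q_{t'}(x)$ with $|t'-t|\le1$, then $|\log\varrho|=|t'-t|\asymp|v|$ by (A2) and \eqref{global}. Otherwise all three terms are bounded below.

\subsection{Proof of Theorem~\ref{thm:geo}}\label{pf:geo}

In this subsection all constants are absolute and do not depend on $A$. We first pass to a subfamily on which every bounded quadratic form is nearly constant.

\begin{lemma}\label{lem:pin}
Let $y_1,\dots,y_M$ be unit vectors in $\R^k$ and let $\varepsilon,\vartheta\in(0,1)$. There are a set $I$ of at least $M\vartheta^{4\varepsilon^{-2}\log k}$ indices and a positive semidefinite matrix $\Sigma$ of trace one with the following property. For every symmetric $B$ with $\|B\|_{\rm op}\le1$, at most $\vartheta|I|$ indices $i\in I$ satisfy $y_i^\top By_i>\tr(B\Sigma)+\varepsilon$.
\end{lemma}

\begin{proof}
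Let $\lambda=\varepsilon/2$. Start with all indices and $H_0=0$, and at stage $j$ put $\Sigma_j=e^{\lambda H_j}/\tr e^{\lambda H_j}$. If some $B_j$ violates the conclusion for the current index set and $\Sigma_j$, keep only the indices with $y_i^\top B_jy_i>\tr(B_j\Sigma_j)+\varepsilon$ and set $H_{j+1}=H_j+B_j$. Each such step keeps more than a fraction $\vartheta$ of the indices.

The Golden--Thompson inequality $\tr e^{H+B}\le\tr(e^He^B)$ and the bound $e^{\lambda B_j}\preceq(1+\lambda^2)\mathrm{Id}+\lambda B_j$ give
\[
\log\tr e^{\lambda H_{j+1}}\le\log\tr e^{\lambda H_j}+\lambda\tr(B_j\Sigma_j)+\lambda^2 .
\]
A vector $y$ that survives $K$ steps therefore satisfies
\[
\lambda\sum_{j<K}\{\tr(B_j\Sigma_j)+\varepsilon\}\le\lambda y^\top H_Ky\le\log\tr e^{\lambda H_K}\le\log k+\lambda\sum_{j<K}\tr(B_j\Sigma_j)+K\lambda^2 .
\]
Hence the procedure stops after at most $4\varepsilon^{-2}\log k$ steps.
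\end{proof}

\paragraph{Step 1: a regular subfamily}
Since $\Var h_i\le1$ and $\PP(|h_i|\le1)\ge1/2$, we have $|\E h_i|\le C$. Keeping a fraction $c/\sqrt p$ of the indices, we may assume that all means lie within $p^{-1/2}$ of each other. Apply Lemma~\ref{lem:pin} to
\[
y_i=2^{-1/2}\big(1,\ \beta_i,\ (1-|\beta_i|^2)^{1/2}\big)\in\R^{d+2},\qquad \varepsilon=c_1p^{-7/2},\qquad \vartheta=\varepsilon^{2p},
\]
where $c_1$ is fixed below. The resulting set $I$ has at least $M(2d)^{-Cp^9}\ge2$ elements if $A$ is large.

Let $i,i'$ be independent and uniform on $I$, and independent of $G$. Write $\E_I$ and $\|\cdot\|_{I,r}$ for expectation and $L^r$ norm over $(i,i')$ only. Applying the lemma to $\pm B$ gives
\[
\E_I|y_i^\top By_i-\tr(B\Sigma)|^{2p}\le\varepsilon^{2p}+2\vartheta\,2^{2p}\le(3\varepsilon)^{2p}.
\]
Both $w^\top\beta_i$ with $|w|\le1$ and $\beta_i^\top B\beta_i/2$ with $\|B\|_{\rm op}\le1$ are such quadratic forms in $y_i$. Put $\zeta=\beta_i-\beta_{i'}$. Then
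\begin{equation}\label{pin}
\|w^\top\zeta\|_{I,2p}\le C\varepsilon|w|,\qquad
\|\zeta^\top B\zeta-\E_I\zeta^\top B\zeta\|_{I,2p}\le C\varepsilon\|B\|_{\rm op}
\end{equation}
for all $w\in\R^d$ and $B\in\R^{d\times d}$. For the second bound, symmetrize $B$, put $\bar\beta=\E_I\beta_i$, and write the centered cross term as $(\beta_i-\bar\beta)^\top B\beta_{i'}+(\beta_{i'}-\bar\beta)^\top B\bar\beta$. The bound for linear forms applies to both summands, conditionally on $i'$ for the first.

\paragraph{Step 2: a Gaussian moment recursion}
Write $Z=F(G)$ and let $G'$ be an independent copy of $G$. We use the covariance identity
\[
\Cov(f(G),g(G))=\int_0^1\E\big\langle\nabla f(G),\nabla g(tG+\sqrt{1-t^2}\,G')\big\rangle\,dt
\]
and the inequality $\E|f(G)-\E f(G)|\le C\,\E|\nabla f(G)|$; see Chatterjee (2009) and Pisier (1986). Both hold for locally Lipschitz functions whose gradients grow at most polynomially. With $\nabla F$ the Jacobian, define
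\[
K(g)=\nabla F(g)\int_0^1\E\,\nabla F(tg+\sqrt{1-t^2}\,G')^\top dt,\qquad \|K(g)\|_{\rm op}\le1 .
\]
Let $u=\zeta^\top(Z-\E Z)$ and $\mu_r=(\E|u|^r)^{1/r}$, where the expectation is over $(i,i',G)$. Gaussian concentration gives $\mu_r\le C\sqrt r$. For even $r$, the covariance identity gives
\[
\mu_r^r=(r-1)\,\E\big[\zeta^\top K(G)\zeta\;u^{r-2}\big].
\]
Put $V=\E_I\zeta^\top K(G)\zeta$, so that $|V|\le4$ and $\E V=\mu_2^2$. Let $4\le r\le2p$ be even. By H\"older's inequality and \eqref{pin},
\[
\big|\E[(\zeta^\top K(G)\zeta-V)u^{r-2}]\big|\le C\varepsilon\mu_r^{r-2}\le C\sqrt r\,\varepsilon\mu_r^{r-3}.
\]
Next, $W=\|u\|_{I,r-2}$ is a $C\varepsilon$-Lipschitz function of $G$, by Minkowski's inequality and \eqref{pin}. Since $\E[Vu^{r-2}]=\E[VW^{r-2}]$ and $\E W^{r-2}=\mu_{r-2}^{r-2}$,
\[
\big|\E[Vu^{r-2}]-\mu_2^2\mu_{r-2}^{r-2}\big|\le4\,\E|W^{r-2}-\E W^{r-2}|\le Cr\varepsilon\,\E W^{r-3}\le Cr\varepsilon\mu_r^{r-3}.
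\]
Combining these bounds and fixing $c_1$ small enough,
\[
\big|\mu_r^r-(r-1)\mu_2^2\mu_{r-2}^{r-2}\big|\le Cp^2\varepsilon\mu_r^{r-3}\le\tfrac12p^{-3/2}\mu_r^{r-3}.
\]
Whenever $\mu_r\ge p^{-1/2}$, it follows that
\begin{equation}\label{rec}
\tfrac23(r-1)\mu_2^2\mu_{r-2}^{r-2}\le\mu_r^r\le2(r-1)\mu_2^2\mu_{r-2}^{r-2}.
\end{equation}
As $\mu_{r-2}\le\mu_r$, we conclude that
\begin{equation}\label{up}
\mu_r\le\max\{p^{-1/2},\sqrt{2r}\,\mu_2\}\qquad\text{for all even }r\le2p .
\end{equation}

\paragraph{Step 3: boundedness forces a small variance}
Suppose $\mu_2\ge p^{-1/2}$. Iterating \eqref{rec} gives $\mu_p^p\ge(2/3)^{p/2}(p-1)!!\,\mu_2^p$, so $\mu_p\ge c\sqrt p\,\mu_2$. By \eqref{up}, $\mu_{2p}\le2\sqrt p\,\mu_2$. The Paley--Zygmund inequality for $|u|^p$ yields
\[
\PP(|u|>\mu_p/2)\ge(1-2^{-p})^2(\mu_p/\mu_{2p})^{2p}\ge e^{-Cp}.
\]
On the other hand, $|u|\le|h_i|+|h_{i'}|+1$, so $\PP(|u|>3)\le2e^{-Ap}$. For large $A$ this forces $\mu_p\le6$. Thus $\mu_2\le Cp^{-1/2}$ in every case, and \eqref{up} gives $\mu_r\le C_2\sqrt{r/p}$ for even $r\le p$.

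\paragraph{Step 4: choice of a pair}
The sum of $\E\{|u|/(2C_2\sqrt{r/p})\}^r$ over even $r\in[2,p]$ is at most $1/3$, and $i\ne i'$ with probability at least $1/2$. Hence for some fixed pair $i\ne i'$ the same sum, with expectation over $G$ only, is at most one. Adding back the difference of the means, we get $(\E|h_i-h_{i'}|^r)^{1/r}\le C_3\sqrt{r/p}$ for these $r$, with $C_3\ge1$. Given $v\le2$, let $r$ be the largest even integer not exceeding $pv^2/(eC_3)^2$, so that $0\le r\le p$. Markov's inequality gives
\[
\PP(|h_i-h_{i'}|>v)\le e^{-r}\le e^2\exp\{-pv^2/(eC_3)^2\}.
\]
Taking $A$ large completes the proof.\qed

\subsection{Two selection lemmas}

Put $d_s(\eta)=\int|e^sS(\eta(x)\mid x)-1|\,d\PP^X(x)$ and $m_1=|I_1|e^{-s}$.

\begin{lemma}\label{lem:yat}
If $\mathcal C_1$ is a finite class with $0<\log|\mathcal C_1|\le m_1$, the minimizer $\eta_1$ of \eqref{yat} satisfies
\[
\E\,d_s(\eta_1)\le10\min_{\eta\in\mathcal C_1}d_s(\eta)+C(\log|\mathcal C_1|/m_1)^{1/2}.
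\]
\end{lemma}

\begin{proof}
Let $\mathsf N(\eta,\eta')$ count the $i\in I_1$ with $\one\{Y_i>\eta(X_i)\}\ne\one\{Y_i>\eta'(X_i)\}$. Then $\mathsf N(\eta,q_s)$ is binomial with mean $m_1d_s(\eta)$. Let $\eta^\circ$ minimize $d_s$ over $\mathcal C_1$. Using the sets $\{\eta_1>\eta^\circ\}$ and $\{\eta^\circ>\eta_1\}$ in \eqref{yat},
\[
\mathsf N(\eta_1,\eta^\circ)\le2\mathcal Z(\eta_1)+2\mathcal Z(\eta^\circ)\le4\mathcal Z(\eta^\circ)\le4\mathcal Z(q_s)+4\mathsf N(\eta^\circ,q_s).
\]
Hence $\mathsf N(\eta_1,q_s)\le4\mathcal Z(q_s)+5\mathsf N(\eta^\circ,q_s)$. Bernstein's inequality gives $\E\mathcal Z(q_s)\le C(m_1\log|\mathcal C_1|)^{1/2}$. A binomial variable $\mathsf N$ satisfies $\E\exp(\E\mathsf N/2-\mathsf N)\le1$, so
\[
\E\max_{\eta\in\mathcal C_1}\{m_1d_s(\eta)/2-\mathsf N(\eta,q_s)\}\le\log|\mathcal C_1| .
\]
Evaluating at $\eta_1$ proves the claim.
\end{proof}

For the second lemma, measure $Y$ in units of $a(T)$. For a function $\eta$ put $e_\eta=\eta-q_T$ and
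\[
\phi_\eta(x)=\int_0^{e_\eta(x)}\{1-S(q_T(x)+v\mid x)/\alpha\}\,dv .
\]
By \eqref{local}, $\phi_\eta\ge c\min\{e_\eta^2,|e_\eta|\}$. The lemma uses only (A2), so it holds for any covariate law on $\mathcal X$.

\begin{lemma}\label{lem:pair}
Let $\mathcal C_2$ be a finite class, and let $b\ge1$ satisfy $|e_\eta(X)|\le b$ almost surely for all $\eta\in\mathcal C_2$. Suppose some $\eta^\circ\in\mathcal C_2$ satisfies $\|e_{\eta^\circ}\|^2+\|\phi_{\eta^\circ}\|\le\gamma\le1$. With probability at least $1-4|\mathcal C_2|\exp(-c\gamma^2m/b^4)$, every minimizer $\eta$ of $\max_{\eta'}\Delta(\eta,\eta')$ satisfies $\|e_\eta\|^2\le C\gamma$.
\end{lemma}

\begin{proof}
We have
\[
\rho(Y-\eta(X))-\rho(Y-q_T(X))=e_\eta(X)(\alpha-\one\{Y>q_T(X)\})+R_\eta,
\]
where $0\le R_\eta\le b$ and $\E[R_\eta\mid X]=\alpha\phi_\eta(X)$. Fix $\eta$, and put $w=1+|\eta-\eta^\circ|\le3b$ and $m_3=|I_3|\alpha\asymp m$. The variable $w(\eta-\eta^\circ)(\alpha-\one\{Y>q_T\})$ is centered, bounded by $Cb^2$, and has variance at most $C\alpha b^4$. The variables $wR_\eta$ and $wR_{\eta^\circ}$ lie in $[0,3b^2]$. Apply Bernstein's inequality to the first sum, Chernoff's bounds to the other two, and a union bound over $\eta$. With the stated probability,
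\[
\Delta(\eta,\eta^\circ)/m_3\ge\tfrac12\E[w\phi_\eta]-2\E[w\phi_{\eta^\circ}]-3\gamma\qquad\text{for all }\eta\in\mathcal C_2 .
\]
Where $|e_\eta|\ge2|e_{\eta^\circ}|$ we have $w\ge1+|e_\eta|/2$, and hence $w\phi_\eta\ge ce_\eta^2$. Thus $\E[w\phi_\eta]\ge c(\|e_\eta\|^2-4\gamma)$. Cauchy--Schwarz gives $\E[w\phi_{\eta^\circ}]\le(2+\|e_\eta\|)\gamma$. Therefore
\[
\Delta(\eta,\eta^\circ)/m_3\ge c\|e_\eta\|^2-C\gamma\qquad\text{for all }\eta\in\mathcal C_2 .
\]
Since $\Delta$ is antisymmetric, $\max_{\eta'}\Delta(\eta^\circ,\eta')\le C\gamma m_3$. A minimizer $\eta$ consequently has $\Delta(\eta,\eta^\circ)\le C\gamma m_3$, and the last display finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

\paragraph{Step 1: the anchor}
By (A2), (A3), \eqref{global} and $a(s)\ge1/s$, both $\hn{q_s}$ and $|\E q_s(X)|$ are at most $Ra(s)$, where $R=C\ell$. Put $\varepsilon=\ell^{-70}$ and $D_1=\lceil(R/\varepsilon)^2\rceil$. Let $\mathcal C_1$ consist of the functions $a(s)(b+g)$, where $b\in\varepsilon\mathbb Z\cap[-n,n]$ and $g$ runs through a minimal $\varepsilon$-net of the ball of radius $R$ in $(V_{D_1},\hn\cdot)$. The volume bound gives $\log|\mathcal C_1|\le J\ell^{143}$, while $m_1\ge J\ell^{300}/4$.

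By \eqref{trunc}, there is $\eta^\circ\in\mathcal C_1$ such that $f=(\eta^\circ-q_s)/a(s)$ satisfies $\Lip(f)\le C\varepsilon$ and $|\E f(X)|\le\varepsilon$. The range of $b$ suffices because $\|g\|_\infty\le\sqrt{2J}R$. By \eqref{conc}, $|f|\le\varepsilon\ell$ outside a set of probability $2e^{-c\ell^2}$. Hence \eqref{local} gives $d_s(\eta^\circ)\le C\varepsilon\ell+2ne^{-c\ell^2}\le C\varepsilon\ell$.

Put $f_1=(\eta_1-q_s)/a(s)$ and $\sigma=\int\min\{1,|f_1|\}\,d\PP^X$. Lemma~\ref{lem:yat}, \eqref{local} and Markov's inequality show that $\sigma\le C\ell^{-66}$ with probability at least $1-\ell^{-3}$. On this event $\|f_1\|_4\le CR$, because $\hn{f_1}\le2R$. Thus $\|f_1\|^2\le\sigma+CR^2\sigma^{1/2}$, and \eqref{interp} gives $\Lip(f_1)\le CR\sigma^{1/16}$. Both $\|f_1\|$ and $\Lip(f_1)$ are therefore at most $\ell^{-3}$.

From now on measure $Y$ in units of $a(T)$, and write $B=U_*/a(T)$. By \eqref{gap}, $B\asymp\Lambda$. Since $a(s)\le Ca(T)$, \eqref{conc} gives
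\begin{equation}\label{anchor}
\|\eta_1-q_s\|_4\le C\ell^{-3},\qquad \PP^X(|\eta_1-q_s|>\ell^{-2})\le2e^{-c\ell^2}.
\end{equation}
As $\mathcal L\le1$, we may assume that $B^2/p$ is smaller than any fixed constant.

\paragraph{Step 2: the admissible increments}
Let $h^*=q_T-q_s$, and let $h^\circ$ be $(h^*)^D$ shifted to have the same mean as $h^*$. By \eqref{trunc}, $\hn{h^\circ}\le LB$ and $\Lip(h^\circ-h^*)\le C\ell^{-5}$. Hence
\begin{equation}\label{approx}
\PP^X(|h^\circ-h^*|>\ell^{-2})\le2e^{-c\ell^6}.
\end{equation}
Since $B/L\le h^*\le LB$ on $\mathcal X$ and $N\le e^{\ell^3}$, we have $h^\circ\in\mathcal A$ with probability at least $1-1/N$.

Put $d=JD$. The sets $\{f>0\}$ with $f\in\R+V_D$ form a Vapnik--Chervonenkis class of dimension at most $d+1$. With probability at least $1-1/N$, their empirical frequencies on $I_2$ differ from their probabilities by at most $C\{(d+\log N)/N\}^{1/2}\le\kappa/2$, where $\kappa=N^{-\delta/3}$. On this event, frequencies and probabilities of the sets $\{f\notin[v,v']\}$ differ by at most $\kappa$. In particular,
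\begin{equation}\label{clip}
\PP^X(h\ne[h])\le\kappa\qquad\text{for all }h\in\mathcal A .
\end{equation}
Take $c_0=\delta/(3A)$, so that $\kappa\le e^{-Ap}\le e^{-4p/A}$.

\paragraph{Step 3: thinning}
Let $\Phi$ be the vector of an $\hn\cdot$-orthonormal basis of $V_D$. By \eqref{trunc}, $\Phi$ is $\sqrt2$-Lipschitz, so $Z=\Phi(X)/(\sqrt2L)$ is a $1$-Lipschitz image of a Gaussian vector. For $h\in\mathcal A$, the variable $h(X)/(2L^2B)$ has the form $b+\beta^\top Z$ with $|\beta|\le1$. By \eqref{clip}, its modulus exceeds one with probability at most $e^{-Ap}$. If $\mathcal N$ had $(2d)^{Ap^9}$ or more elements, Theorem~\ref{thm:geo} and the deviation bound of Step 2 would produce two distinct close ones. Hence
\[
\log|\mathcal N|\le Cp^9\ell .
\]
By maximality, $h^\circ$ is close to some $h^\flat\in\mathcal N$. Passing back from frequencies to probabilities,
\begin{equation}\label{flat}
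\PP^X(|h^\flat-h^\circ|>2L^2Bv)\le(A+2)\exp(-pv^2/A),\qquad 0\le v\le2 .
\end{equation}

\paragraph{Step 4: selection}
Condition on the data in $I_1\cup I_2$ and on the events above. Let $\mathcal X_0$ be the set of $x\in\mathcal X$ at which both $|\eta_1-q_s|$ and $|h^\circ-h^*|$ are at most $\ell^{-2}$. By \eqref{anchor} and \eqref{approx}, its complement has probability at most $4e^{-c\ell^2}$. We also condition on all covariates in $I_3$ lying in $\mathcal X_0$, and we apply Lemma~\ref{lem:pair} with covariate law $\PP^X(\cdot\mid\mathcal X_0)$.

On $\mathcal X_0$, every $\eta\in\mathcal C_2$ satisfies $|e_\eta|\le CB$ and $\eta\ge q_s+B/(3L)$. Consider $y=q_t(x)$ between $q_s(x)+B/(3L)$ and $q_T(x)$. By (A2), $U(s,u)\ge c\,U(s,T)$ for all $u\in[t,T]$. By \eqref{range}, this implies $a(u)\ge c\,a(T)$ on $[t,T]$. Using (A2) again, $T-t\le C(q_T(x)-y)$, that is, $S(y\mid x)/\alpha\le\exp\{C(q_T(x)-y)\}$. Together with \eqref{local} for $y>q_T(x)$, this gives
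\[
\phi_\eta\le Ce_\eta^2\exp(C|e_\eta|)\qquad\text{on }\mathcal X_0 .
\]
Let $\eta^\flat=\eta_1+[h^\flat]$. Clipping is a contraction that fixes $h^*$, so on $\mathcal X_0$
\[
|e_{\eta^\flat}|\le2\ell^{-2}+\min\{|h^\flat-h^\circ|,2LB\}.
\]
By \eqref{flat} and $p\le\ell^3$, the conditional probability of $\{|e_{\eta^\flat}|>v\}$ is at most $C\exp(-cpv^2/B^2)$ for every $v\ge0$. As $B^2/p$ is small, Lemma~\ref{lem:pair} applies with $\eta^\circ=\eta^\flat$, $b=CB$ and $\gamma=CB^2/p\le1$. Its exceptional probability is at most $4\exp(Cp^9\ell-cm/p^2)\le1/n$ when $C_0$ is large.

It remains to remove the clipping and the restriction to $\mathcal X_0$. By \eqref{conc}, \eqref{anchor} and \eqref{clip}, $\|\widehat\eta-q_T\|_4\le CB$. Cauchy--Schwarz now gives
\[
\|\widehat\eta-q_T\|^2\le C\gamma+CB^2(\kappa+4e^{-c\ell^2})^{1/2}\le CB^2/p .
\]
The exceptional events have total probability at most $\ell^{-3}+2/N+4ne^{-c\ell^2}+1/n\le C/p$. Since $\mathcal L\le1$ and $B\asymp\Lambda\ge1$, the proposition follows.\qed

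\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Part (b) is Proposition~\ref{prop} with $p$ the largest even integer not exceeding $c_0\log N$. We prove part (a).

\paragraph{Step 1: stretching the tail}
For $u\ge1$ and $|z|\le1/2$, let $Q_{u,z}$ be the law on $\R$ whose quantile at level $1-e^{-t}$ is $t-1$ for $t<1$ and
\[
U(1,t)+z\,U(u,t)\one\{t\ge u\}\qquad\text{for }t\ge1 .
\]
We claim that the Kullback--Leibler divergence satisfies
\begin{equation}\label{kl}
\mathrm{KL}(Q_{u,z},Q_{u,0})\le Cz^2e^{-u}.
\end{equation}
For $t\ge u$ define $\tilde t$ by $U(u,\tilde t)=(1+z)U(u,t)$, which is possible because $U(u,\infty)=\infty$. Put $\varrho=d\tilde t/dt=(1+z)a(t)/a(\tilde t)$. At the quantile of $Q_{u,z}$ with index $t$, the log likelihood ratio equals $\tilde t-t-\log\varrho$ if $t>u$, and zero if $t<u$. Moreover,
\[
\frac{\partial}{\partial z}\log a(\tilde t)=\frac{(\log a)'(\tilde t)\,U(u,\tilde t)}{(1+z)\,a(\tilde t)}
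\]
is bounded by \eqref{global}, so $|\log\varrho|\le C|z|$. After integration by parts the divergence equals $\int_u^\infty(\varrho-1-\log\varrho)e^{-t}dt$, which proves \eqref{kl}.

\paragraph{Step 2: the hypotheses}
By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is $\Omega\subset\{\pm J^{-1/2}\}^J$ with $|\Omega|\ge2^{J/8}$ and $|\omega-\omega'|^2\ge1/2$ for distinct elements. Let $W$ be uniform on $[0,1]^J$. Put
\[
R=3\sqrt{\log N},\qquad g_\omega(x)=R^{-1}\sum_j\omega_j(2x_j-1),\qquad K_\omega=\{x\in[0,1]^J:|g_\omega(x)|\le1\}.
\]
Hoeffding's inequality gives $\PP(W\notin K_\omega\mid W_j)\le2e^{-(R-1)^2/2}\le N^{-3}$ for every $j$. Let $u=\log\{n/(J\log N)\}$, and let $b\in(0,1/2]$ be a small constant. Under $P_\omega$, let $X$ be the Euclidean projection of $W$ onto the convex set $K_\omega$, and let $Y$ given $X=x$ have law $Q_{u,bg_\omega(x)}$.

We check that $P_\omega\in\mathcal P$. Conditions (A2) and (A3) hold with $\mathcal X=K_\omega$, because $|bg_\omega|\le1/2$ there and $\hn{bg_\omega}\le1$. The normal distribution function and the projection are $1$-Lipschitz, which gives the first half of (A1). For the second half, write an additive $g$ as a sum of $J+1$ terms that are orthogonal under the law of $W$. Then
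\[
\E[g(W)^2\one\{W\notin K_\omega\}]\le(J+1)N^{-3}\,\E g(W)^2\le\tfrac12\E g(W)^2 .
\]
Hence $\E g(X)^2\ge\frac12\E g(W)^2\ge\frac12\sum_j\Var_0(g_j)$. Apply this to $g-\E g(X)$.

\paragraph{Step 3: testing}
Let $\widetilde P_\omega$ have the uniform design and the same conditional law, with $g_\omega$ clipped to $[-1,1]$. The laws of the full data under $P_\omega$ and $\widetilde P_\omega$ are within $N^{-2}$ in total variation. By \eqref{kl}, the divergence of the data under $\widetilde P_\omega$ from the data under the uniform design with $b=0$ is at most
\[
Cb^2ne^{-u}\,\E g_\omega(W)^2\le Cb^2J\le\tfrac14\log|\Omega|
\]
for small $b$. By Fano's inequality, every rule for identifying $\omega$ errs with probability at least $1/2$ under some $\widetilde P_\omega$, and hence with probability at least $1/3$ under $P_\omega$.

Define a pseudometric by $\mathsf d(\eta,\eta')^2=\E\min\{1,(\eta-\eta')(W)^2/a(T)^2\}$. The targets are the affine functions $q^\omega=U(1,T)+b\,U(u,T)g_\omega$. For $\omega\ne\omega'$, the variable $R(g_\omega-g_{\omega'})(W)$ is centered, with variance at least $1/6$ and kurtosis at most $3$. The Paley--Zygmund inequality and \eqref{gap} give $\mathsf d(q^\omega,q^{\omega'})^2\ge cr_n$. Consider the rule that chooses the $q^\omega$ nearest to $\widehat\eta$. It shows that, under some $P_\omega$, we have $\mathsf d(\widehat\eta,q^\omega)^2\ge cr_n/4$ with probability at least $1/3$. Finally, \eqref{local} gives $\mathcal L_{\rm cal}(\widehat\eta)\ge c\{\mathsf d(\widehat\eta,q^\omega)^2-N^{-3}\}$ under $P_\omega$, and $r_n\ge1/\log N$.\qed

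\subsection{Proofs of the corollaries}\label{pf:cor}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
(a) If $\log(J/m)=o(\sqrt\ell)$, then $m\ge n^{\delta/2}$ eventually and $r_n\to0$, so Theorem~\ref{thm:main}(b) applies. Otherwise, since $\ell^{1-\theta}\ge\sqrt\ell$, the rate $r_n$ is bounded below along a subsequence, and Theorem~\ref{thm:main}(a) applies.

(b) We have $r_n\le\ell^{1-2\theta}$. If $m\le J^{1-\delta}$, then $\log(J/m)\ge\delta^2\ell$, so $\Lambda\asymp\ell^{1-\theta}$.

(c) Here $\Lambda=1$. If $m/\ell\to\infty$, apply Proposition~\ref{prop} with $p\to\infty$ slowly enough. Conversely, suppose $m\le M\ell$ along a subsequence, for some constant $M$. Take the uniform design and the $J$ conditional laws $Q_{T-1,\,b(2x_j-1)}$, $j=1,\dots,J$. These models belong to $\mathcal P$. By \eqref{kl}, the divergence of the data from the case $b=0$ is at most $Cb^2m\le\frac14\log J$ for a small $b$ depending on $M$. The targets are $cb$-separated in $\mathsf d$. Fano's inequality and \eqref{local} bound the minimax risk away from zero along the subsequence.
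\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
Let $\widehat f_j$ be the components of $\widehat\eta$. With population centering and projection in place of the empirical ones, orthogonality shows that the sum equals $\sum_j\Var(\widehat f_j-f_j^*)(X_j)$, the variance being over $X_j$ only. By the density bound and (A1), this is at most $L^2\|\widehat\eta-q_T\|^2$. The latter is $O_P(a(T)^2r_n)$ by Theorem~\ref{thm:main}(b), because $r_n\to0$.

By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, all $J$ marginal empirical distribution functions are within $\varepsilon_n=C(\ell/n)^{1/2}$ of the true ones with probability tending to one. On this event, integration by parts shows that the empirical and population means of any Lipschitz function $f(X_j)$ differ by at most $\varepsilon_n\|f'\|_\infty$. Also $\Var X_j\ge1/(12L)$ by (A1). Passing to empirical centering and projection therefore changes each part of $\widehat f_j$ by at most $C\varepsilon_n\|\widehat f_j'\|_\infty$ uniformly. Likewise, the squared empirical and population norms of each part differ by at most $C\varepsilon_n\|\widehat f_j'\|_\infty^2$. By construction $\Lip(\widehat\eta)\le C\ell a(T)$, while $r_n\ge\ell^{-3}$. These changes are thus negligible, which proves the displayed bound. The selection statement follows from the triangle inequality.
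\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Aaronson, S., Chen, X., Hazan, E., Kale, S. and Nayak, A. (2018). Online learning of quantum states. \emph{Advances in Neural Information Processing Systems} 31.

Bach, P. and Klein, N. (2024). Bayesian effect selection in additive models with an application to time-to-event data. arXiv:2401.00840.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.

Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97, 825--838.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields} 143, 1--40.

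Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33, 806--839.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Annals of Statistics} 12, 793--815.

Engelke, S., Gnecco, N. and Sabourin, A. (2026). Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909.

Fenske, N., Kneib, T. and Hothorn, T. (2011). Identifying risk factors for severe childhood malnutrition by boosting additive quantile regression. \emph{Journal of the American Statistical Association} 106, 494--510.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Processes and their Applications} 150, 1037--1058.

Hitczenko, P. (1993). Domination inequality for martingale transforms of a Rademacher sequence. \emph{Israel Journal of Mathematics} 84, 161--178.

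Horowitz, J. L. and Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. \emph{Journal of the American Statistical Association} 100, 1238--1249.

Klein, N., Lee, A. W. Q. and Mateu, J. (2026). Bayesian effect selection for additive quantile regression with an application to air pollution thresholds. arXiv:2606.12164.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society} 109, 517--522.

Nourdin, I. and Peccati, G. (2009). Stein's method on Wiener chaos. \emph{Probability Theory and Related Fields} 145, 75--118.

Ott, W. R. (1990). A physical explanation of the lognormality of pollutant concentrations. \emph{Journal of the Air \& Waste Management Association} 40, 1378--1383.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics} 1206, 167--241.

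Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{Journal of Machine Learning Research} 13, 389--427.

Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Tang, Y., Wang, H. J. and Li, D. (2024). High-dimensional extreme quantile regression. arXiv:2411.13822.

Tsuda, K., R\"atsch, G. and Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{Journal of Machine Learning Research} 6, 995--1018.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
\par\endgroup

\end{document}
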